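# On the Perron–Frobenius Property of Transition Probability Tensors: A Dichotomy for Clones of Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when the Perron–Frobenius theorem extends to the equation $\mathcal Px^{m-1}=x$ of a higher-order Markov chain. Li and Ng conjectured that irreducibility guarantees a unique probability solution, and this is known to be false. Every transition probability tensor is a mixture of deterministic rules. We fix a clone, that is, a set of rules on a finite state space containing the constants and projections and closed under composition. We show that the conjecture holds for all mixtures of its rules if and only if the clone contains no two-valued majority vote. In that case the power iteration converges linearly for every primitive mixture, and a shifted iteration does so for every irreducible one. No teleportation and no quantitative condition on the entries is needed. When teleportation is present, the same criterion decides whether the worst-case mixing time of the chain itself is polynomial or exponential in its order. For words over a finite group, the criterion is solvability.

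## 1. Introduction

### 1.1. Markov Chains

Let $A=\{1,\dots,n\}$, and let $\Delta$ be the set of probability vectors on $A$. We write $\mathbf 1_a$ for the point mass at $a$, and $\|\cdot\|$ for the 1-norm and its induced norms. The long-run behaviour of a first order chain is described by a classical result.

**Theorem 1.1.** *An irreducible column-stochastic matrix $P$ has exactly one stationary vector $\bar x\in\Delta$, and $\bar x>0$. If $P$ is primitive, then $P^tx$ converges linearly to $\bar x$ for every $x\in\Delta$.*

Both hypotheses concern which transitions are possible, and not how likely they are.

### 1.2. Higher-order Markov Chains

A chain of order $d=m-1$ is specified by the transition probability tensor $\mathcal P$ with entries
$$p_{i_1,\dots,i_m}=\mathrm{Prob}(X_t=i_1\mid X_{t-1}=i_2,\dots,X_{t-d}=i_m).$$
Li and Ng [10] replaced the joint law of the past states by a Kronecker product. This leads to the map $\Phi:\Delta\to\Delta$,
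$$\Phi(x)_i=(\mathcal Px^{m-1})_i=\sum_{i_2,\dots,i_m}p_{i,i_2,\dots,i_m}x_{i_2}\cdots x_{i_m},$$
whose fixed points we call *stationary vectors*. The tensor is *irreducible* if for every nonempty proper subset $I\subset A$ some entry with $i_1\in I$ and $i_2,\dots,i_m\notin I$ is positive. It is *primitive* if, for some $k$, all vectors in $\Phi^k(\Delta)$ are positive.

Let $\delta_m$ be one minus the largest total variation distance between two columns of $\mathcal P$. Li and Ng proved uniqueness and linear convergence when $\delta_m>(m-2)/(m-1)$. They conjectured that irreducibility alone gives uniqueness. Counterexamples were found by Chang and Zhang [4] and by Saburov and Yusof [17].

The standard sufficient conditions require a weak dependence on the past [5, 6, 8]. There are also results for special families, such as convolutions on groups [2] and tensors that are stochastic in every index [3].

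### 1.3. The Problem

We look for a criterion that, like Theorem 1.1, does not involve the sizes of the probabilities.

A *rule* is a function $f:A^k\to A$. A rule with $d$ arguments defines the tensor $\mathcal E_f$ whose $(i_2,\dots,i_m)$ column is $\mathbf 1_{f(i_2,\dots,i_m)}$. Every transition probability tensor is a mixture of these: draw the values of $f$ independently from the columns. Iterating $\Phi$ composes the rules, so we consider sets of rules closed under composition.

**Definition 1.2.** A *clone* $\mathcal C$ is a set of rules that contains all projections and all constants and is closed under composition. A *$\mathcal C$-tensor* is a convex combination of tensors $\mathcal E_f$ of a common order, with $f\in\mathcal C$.

For a $\mathcal C$-tensor, $\Phi(x)$ is the law of a random rule of $\mathcal C$ applied to independent samples from $x$. Hence each $\Phi^k$ also comes from a $\mathcal C$-tensor.

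Stochastic matrices use only rules that depend on at most one argument. So does Raftery's mixture model [16], the source of the test tensor that prompted the conjecture. Our problem is to find all clones for which Theorem 1.1 remains true.

#### 1.3.1. An Example

A *majority vote* is a rule $\mu:A^3\to\{a,b\}$, with $a\ne b$, such that
$$\mu(x,x,y)=\mu(x,y,x)=\mu(y,x,x)=x\qquad(x,y\in\{a,b\}).\tag{1.1}$$
Its value must lie in $\{a,b\}$ on *all* inputs.

Given such a rule, put $\chi(x)=\mu(x,x,x)$ and $f(x,y,z)=\mu(\chi(x),\chi(y),\chi(z))$. Choose a positive $v\in\Delta$ giving mass $1/2$ to $\chi^{-1}(a)$, and identify $v$ with the tensor all of whose columns are $v$. For $2/3<\lambda<1$ consider the positive tensor
$$\mathcal P=\lambda\mathcal E_f+(1-\lambda)v.$$
Here $\Phi(x)$ depends only on $r=x(\chi^{-1}(a))-x(\chi^{-1}(b))$, and it changes $r$ into $\lambda(3r-r^3)/2$. The fixed values $0$ and $\pm\sqrt{3-2/\lambda}$ give three stationary vectors. This is von Neumann's restoring mechanism [13]. We will show that the rules of every counterexample to the conjecture generate it.

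### 1.4. The Outline

Section 2 states the main results and prepares their proofs. The algebra comes from the tame congruence theory of Hobby and McKenzie [7], which has also been used to classify circuit problems [9]. Section 3 proves convergence. Its main step is a smoothness bound for all iterates of $\Phi$, after which we borrow the limit retraction argument of holomorphic dynamics [1]. Section 4 treats the chain without the Kronecker assumption. Related Fourier and coupling arguments for particular noisy cellular automata appear in [11]. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. The Main Results

### 2.1. Majority-free Clones

Call a clone *majority-free* if it contains no majority vote.

**Theorem 2.1.** *Let $\mathcal C$ be a majority-free clone on $A$, and let $\mathcal P$ be a $\mathcal C$-tensor of any order.*

*(a) If $\mathcal P$ is primitive, there are $\bar x>0$, $C<\infty$ and $q<1$ such that $\|\Phi^t(x)-\bar x\|\le Cq^t$ for all $x\in\Delta$ and $t\ge0$.*

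*(b) If $\mathcal P$ is irreducible, it has exactly one stationary vector $\bar x$, and $\bar x>0$. For every $0<\sigma<1$, the iteration $x\mapsto(1-\sigma)x+\sigma\Phi(x)$ converges linearly to $\bar x$ from every initial distribution.*

The proof is completed in Section 3. The hypothesis on the clone is also necessary.

**Theorem 2.2.** *For a clone $\mathcal C$ on $A$ the following are equivalent.*

1. *$\mathcal C$ is majority-free.*
2. *Every irreducible $\mathcal C$-tensor has exactly one stationary vector.*
3. *For every primitive $\mathcal C$-tensor, all orbits of $\Phi$ converge to a common limit.*
4. *Every positive $\mathcal C$-tensor of order 4 has exactly one stationary vector.*

*Proof.* By Theorem 2.1, (1) implies (2) and (3). Each of these implies (4). Section 1.3.1 shows that (4) implies (1). ∎

**Remark 1:** To apply Theorem 2.1 to a given tensor, one decomposition into rules generating a majority-free clone is enough. The conclusion then holds for all positive weights on those rules. The condition on the rules is decidable, since the ternary rules they generate are found by a finite closure computation.

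### 2.2. Layers

A *congruence* is an equivalence relation $\alpha$ on $A$ respected by every rule of $\mathcal C$. The rules, and therefore $\Phi$, descend to the lumped state space $A/\alpha$. We use the following result of Hobby and McKenzie, which rests on a theorem of Pálfy [15].

**Theorem 2.3** ([7, Theorems 2.8 and 2.11, Corollaries 4.11 and 5.2, Lemma 4.17]). *Let $\alpha\subsetneq\beta$ be congruences with none strictly between them. There are a unary rule $e=e\circ e$ in $\mathcal C$, with range $U$, and a set $N$, which is the intersection of $U$ with a $\beta$-class and meets at least two $\alpha$-classes, with the following properties.*

*(T1) If $(a,b)\in\beta\setminus\alpha$, some unary $h\in\mathcal C$ with values in $U$ satisfies $h(a),h(b)\in N$ and $(h(a),h(b))\notin\alpha$.*

*(T2) If $g\in\mathcal C$ is unary, $g(U)\subseteq U$, and $g(N)$ meets two $\alpha$-classes, then $g$ permutes $U$.*

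*(T3) The rules of $\mathcal C$ preserving $N$ induce on $N/\alpha$ the polynomial operations of one of the following: a set with a permutation group, a vector space, a two-element semilattice, a two-element lattice, or a two-element Boolean algebra.*

*(T4) In the last two cases $N=\{0,1\}$ has two elements. There are binary rules $\wedge,\vee\in\mathcal C$ that restrict to the lattice operations on $N$ and satisfy $u\wedge0=u=u\vee1$ for $u\in U\setminus N$.*

For the rest of this section and in Section 3, $\mathcal C$ is majority-free and all rules belong to $\mathcal C$. Then $U\ne N$ in (T4), since otherwise the lattice median of $e(x),e(y),e(z)$ would be a majority vote.

We pass to $B=A/\alpha$ and keep the letters $\beta,U,N$ for the images. Properties (T1) and (T2) persist, with $\alpha$ now the equality relation. We call $(B,\beta)$ a *layer*. There are three kinds.

- **Additive.** The set $N$ has an abelian group structure such that every rule mapping $N^k$ into $N$ is there a sum of functions of one variable. This covers vector spaces. It also covers the first case of (T3), with any cyclic group structure. Fix distinct elements $0,1\in N$ and put $\bot=0$.
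- **Semilattice.** Here $N=\{0,1\}$, and every such rule is a constant or a conjunction of variables on $N^k$. Put $\bot=0$ and $N_+=\{1\}$.
- **Lattice.** This is the situation of (T4). Choose $\bot\in U\setminus N$ and put $N_+=N$.

Let $\mathcal G$ be the set of unary rules on $B$, so that $|\mathcal G|\le n^n$. An *edge* is a pair $\{g(0),g(1)\}$ with $g\in\mathcal G$. A *box* is a product of $\beta$-classes. We use two simple facts.

First, the edges connect each $\beta$-class. Indeed, the equivalence relation they generate is respected by all unary rules, hence is a congruence. It lies in $\beta$ and is not equality, so it equals $\beta$.

Second, a rule with values in $U$ that maps one point of a box into $N$ maps the whole box into $N$. This holds because $\beta$ is a congruence.

In an additive layer, a *phase* on a box is a function $c\prod_j\psi_j(F_j(z))$, where $|c|=1$, the $F_j$ are rules mapping the box into $N$, and the $\psi_j$ are characters of $N$. Composing a phase with rules gives a phase.

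**Lemma 2.4.** *In an additive layer, a rule mapping a box into $N$ is a sum of functions of one variable on that box. Consequently every phase has the form $c\prod_i\varphi_i(z_i)$, with each $\varphi_i$ taking values in the $|N|$-th roots of unity. The indicator of any point of a box is an average of phases.*

*Proof.* Substitute $g(u)$ and $g'(u')$ for two arguments and freeze the others. The result is additive for $u,u'\in N$. Thus the increment along an edge in one coordinate does not change when another coordinate moves along an edge. Connectivity gives the first assertion, and the second follows.

By (T1), the indicator of $z=z^*$ is the product of the indicators of $h(z_i)=h(z_i^*)$, over all $i$ and all $h\in\mathcal G$ mapping the $i$-th class into $N$. Each of these indicators is the average of $\psi(h(z_i))\overline{\psi(h(z_i^*))}$ over the characters $\psi$. ∎

**Lemma 2.5.** *In a semilattice or lattice layer, let $F$ be a rule with values in $U$. Suppose that $F$ maps $N^k$ into $N$ and depends on its $i$-th variable on $N^k$. Then $F(u)\notin N_+$ for every $u\in(N\cup\{\bot\})^k$ with $u_i=\bot$.*

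*Proof.* In a semilattice layer, $F$ is a conjunction containing $u_i$.

In a lattice layer, choose $w\in N^k$ at which changing the $i$-th variable changes $F$. Put $q_i(x)=x$. For $j\neq i$ with $u_j=\bot$, put $q_j(x)=x\wedge0$ if $w_j=0$ and $q_j(x)=x\vee1$ if $w_j=1$. For the remaining $j$, put $q_j(x)=w_j$.

The rule $g(x)=F(q_1(x),\dots,q_k(x))$ permutes $N$. By (T2) it permutes $U$, so $g(\bot)\notin N$. Since $F(u)$ and $g(\bot)$ are $\beta$-related elements of $U$, also $F(u)\notin N$. ∎

We express this in terms of monotone families. Let $F$ have values in $U$ and variables indexed by $S$. For $R\subseteq S$, let $u^R$ equal $\bot$ on $R$ and $1$ elsewhere. The family
$$\mathcal D_F=\{R: F(u^{R'})\in N_+\text{ for some }R'\supseteq R\}$$
is decreasing. Call $i$ *critical* for $(F,R)$ if $R\in\mathcal D_F$ and $R\cup\{i\}\notin\mathcal D_F$, and let $c_F(R)$ count the critical indices. If $R$ contains each index independently with probability $p$, then
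$$\int_0^1\mathbb E_p\,c_F(R)\,dp\le1,\qquad \mathbb E_{1/2}\,c_F(R)\le\sqrt{|S|}.\tag{2.1}$$
Indeed, $\mathbb E_pc_F$ is at most the expected number of pivotal indices of $\mathcal D_F$. By the Margulis–Russo formula this number is $-\frac{d}{dp}\mathrm{Prob}_p(\mathcal D_F)$, and at $p=1/2$ it is at most $\sqrt{|S|}$ [14, Sections 2.3 and 8.4].

### 2.3. Theoretical Analysis

Fix a layer. Let $\pi:\mathbb R^B\to\mathbb R^{B/\beta}$ add the entries in each $\beta$-class, and let $V=\ker\pi$. The next lemma bounds derivatives in the directions $V$, on average along one segment. The bounds do not depend on the number of arguments.

**Lemma 2.6.** *For $0<\eta\le1/|B|$ there are a zero-sum vector $w$ and constants $c_0,C>0$ with the following property. Let $f$ be a random rule with $k$ arguments, and let $x_1,\dots,x_k$ be probability vectors on $B$ with entries at least $\eta$. Let $L(p,v)$ be the law of $f$ applied to independent inputs with laws*
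$$x_i+pw+v_i,\qquad 0\le p\le\tfrac12,\quad v_i\in V,\quad\|v_i\|\le c_0.$$
*There is a function $W(p)$, independent of $v$, such that*
$$\int_0^{1/2}W\,dp\le C,\qquad\|D_vL\|\le C\sqrt{W(p)},\qquad\|D_v^2L\|\le CW(p),$$
*where $v$ has the norm $\max_i\|v_i\|$.*

*Proof.* Write $\mathrm{av}_g$ for the average over $\mathcal G$. Put
$$\nu=\tfrac12\mathrm{av}_g(\mathbf 1_{g(0)}+\mathbf 1_{g(1)}),\qquad w=\eta(\mathrm{av}_g\mathbf 1_{g(\bot)}-\nu).$$
By connectivity, the vectors $\mathbf 1_{g(1)}-\mathbf 1_{g(0)}$ span $V$. Using a fixed linear right inverse, write
$$v_i=\eta(1-p)\,\mathrm{av}_g\big[(s_{ig}-\tfrac12)(\mathbf 1_{g(1)}-\mathbf 1_{g(0)})\big].$$
The $s_{ig}$ are affine in $v_i$ with bounded slope, and they lie in $[1/4,3/4]$ if $c_0$ is small. The $i$-th input law becomes
$$(x_i-\eta\nu)+\eta\,\mathrm{av}_g\big[p\mathbf 1_{g(\bot)}+(1-p)\big(s_{ig}\mathbf 1_{g(1)}+(1-s_{ig})\mathbf 1_{g(0)}\big)\big].$$

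Thus with probability $1-\eta$ the input has a law independent of $(p,v)$. Otherwise it equals $g_i(u_i)$ with $g_i$ uniform in $\mathcal G$. In this second case, with probability $p$ we put $i$ into a set $R$ and take $u_i=\bot$. If not, $u_i$ is a bit with mean $s_i=s_{ig_i}$.

Condition on everything except $R$ and the bits. The output is then $F(u)$ for a rule $F$. Condition also on $R$. The output is then a rule $F_R$ of the bits, with values in one $\beta$-class. None of the conditioned data has a law depending on $v$. It suffices to estimate the derivatives of the law of $F_R$ with respect to $s$, in directions $a,b$ with entries bounded by 1.

*Additive and semilattice layers.* The indicator of each value of $F_R$ is a linear combination of products $\prod_i\varphi_i(u_i)$, with a bounded sum of absolute coefficients. In the additive case this is Lemma 2.4. In the semilattice case, (T1) expresses the indicator as a product of at most $|\mathcal G|$ constants, conjunctions and negated conjunctions, which we expand.

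In both cases $|\varphi_i|\le1$, and a nonconstant factor has $|\mathbb E\varphi_i|\le\vartheta$ for a fixed $\vartheta\in(0,1)$. If there are $r$ nonconstant factors, the first two derivatives of the expected product are bounded by $2r\vartheta^{r-1}$ and $4r^2\vartheta^{r-2}$. We may take $W=1$.

*Lattice layers.* Let $r$ be the number of bits on which $F_R$ depends. For these bits put $\zeta_i=(u_i-s_i)/(s_i(1-s_i))$. The two derivatives of the law are
$$\mathbb E\Big[\mathbf 1_{F_R}\sum_ia_i\zeta_i\Big]\quad\text{and}\quad\mathbb E\Big[\mathbf 1_{F_R}\sum_{i\ne j}a_ib_j\zeta_i\zeta_j\Big].$$
The $\zeta_i$ are independent, centred and bounded. By the Cauchy–Schwarz inequality, the norms are at most $C\sqrt r$ and $Cr$.

If $F_R$ depends on bit $i$, then (T1) gives a unary $h$ with values in $U$ such that $h\circ F_R$ maps the cube into $N$ and depends on $i$. By Lemma 2.5, $i$ is critical for $(h\circ F,R)$. Hence $r\le\sum_hc_{h\circ F}(R)$. Take $W(p)=\mathbb E_pr$. Its integral is at most $|\mathcal G|$ by (2.1), and $\mathbb E_p\sqrt r\le\sqrt{W(p)}$. ∎

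## 3. The Iterative Method

We study the iteration
$$x_t=(1-\sigma)x_{t-1}+\sigma\mathcal Px_{t-1}^{m-1},\qquad x_0\in\Delta.$$
The choice $\sigma=1$ is the method of [10]. We prove convergence one layer at a time, starting from the coarsest lumping.

Lemma 2.6 gives no bound at $p=0$, where we need it. We therefore perturb the iteration by random restarts of small total weight. These are chosen to steer an orbit with a favourable $p$ back to the true orbit.

### 3.1. The Convergence Analysis

Fix a layer. Let $\Phi$ be the map of a $\mathcal C$-tensor on $B$, and suppose that all its values have entries at least $2\eta>0$. Let $\Theta$ be the induced map on $B/\beta$, so that $\pi\Phi=\Theta\pi$.

Call a map of a simplex *stable* if its iterates converge uniformly to a fixed point at which its derivative, on zero-sum vectors, has spectral radius less than 1. Suppose that $\Theta$ is stable, with fixed point $\bar y$. Put
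$$K=\{x:\pi x=\bar y,\ x_a\ge\eta\text{ for all }a\in B\}.$$
This is a nonempty compact convex set, and $\Phi$ maps it into its interior relative to $\pi^{-1}(\bar y)$. The derivative of $\Phi$ preserves $V$. Write $J(x)=D\Phi(x)|_V$ and $J_t(x)=D\Phi^t(x)|_V$.

**Lemma 3.1.** *Under these assumptions there is a constant $C$ such that, for all $t\ge0$ and $x,x'\in K$,*
$$\|J_t(x)\|\le C,\qquad\|J_t(x)-J_t(x')\|\le C\|x-x'\|^{1/2}.$$

*Proof.* Constants may depend on $\Phi$ and the layer, but not on $t,x,x'$ or the parameter $\tau$ below.

*Step 1: the perturbed iteration.* In a suitable norm, $\Theta$ contracts toward $\bar y$ by a factor $q_0<1$ near $\bar y$. Fix $q\in(q_0,1)$. Fix also $x\in K$, $t\ge1$ and $0<\tau\le1$, and put $x_j=\Phi^j(x)$ and $\kappa_j=\tau q^j$. With $w$ from Lemma 2.6, define
$$\xi_0=x_0+pw+v_0,\qquad \xi_j=(1-\kappa_j)\Phi(\xi_{j-1})+\kappa_j(x_j+pw+v_j).\tag{3.1}$$
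The vector $\xi_t$ is the law at the root of a tree of depth $t$. At level $j$, each node either applies a random rule to its children or, with probability $\kappa_j$, reads a fresh input of law $x_j+pw+v_j$. The whole tree is one random rule, so Lemma 2.6 applies to $\xi_t$.

Let $c>0$ be a sufficiently small constant. The integral bound allows us to choose
$$0\le p\le c\tau\quad\text{with}\quad W(p)\le C/\tau.\tag{3.2}$$

The deviation $y_j=\pi\xi_j-\bar y$ does not depend on $v$, because
$$y_0=p\pi w,\qquad y_j=(1-\kappa_j)\big(\Theta(\bar y+y_{j-1})-\bar y\big)+\kappa_jp\pi w.\tag{3.3}$$
Since $q>q_0$ and $p$ is small, induction gives $\|y_j\|\le Cpq^j$. A fixed linear right inverse of $\pi$ gives vectors $b_j$ with $\pi b_j=y_j$ and $\|b_j\|\le Cpq^j$.

*Step 2: steering.* For $x'\in K$ put $x_j'=\Phi^j(x')$ and $D=\max_{j\le t}\|x'_j-x_j\|$. Define $v(x')$ by $v_0=x'-x+b_0-pw$ and
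$$v_j=x'_j-x_j-pw+\frac{b_j-(1-\kappa_j)\big(\Phi(x'_{j-1}+b_{j-1})-\Phi(x'_{j-1})\big)}{\kappa_j}.$$
Substitution in (3.1) gives $\xi_j=x'_j+b_j$ for all $j$, and (3.3) gives $v_j\in V$. Since $\Phi$ has bounded first and second derivatives,
$$\|v_j(x')\|\le D+C'p/\tau,\qquad\|v_j(x')-v_j(x)\|\le C'D,$$
with $C'$ independent of $c$. We take $c\le c_0/(2C')$. Then $v(x')$ lies in the convex parameter set of Lemma 2.6 whenever $D\le c_0/2$.

The partial derivative of $\xi_t$ with respect to $v_0$, evaluated at $v(x')$, is the ordered product
$$\widetilde J(x')=\prod_{j=t}^{1}(1-\kappa_j)J(x'_{j-1}+b_{j-1}).$$
Lemma 2.6 and (3.2) give
$$\|\widetilde J(x)\|\le C\tau^{-1/2},\qquad\|\widetilde J(x')-\widetilde J(x)\|\le CD/\tau\quad\text{if }D\le c_0/2.\tag{3.4}$$

*Step 3: removing the perturbation.* Fix $T$, and let $M\ge1$ be the maximum of $\|J_t\|$ over $K$ and $0\le t\le T$. The $j$-th factor of $\widetilde J(x')$ differs from $J(x'_{j-1})$ by at most $C\tau q^j$. Expand the product in these differences. Every intervening block of unperturbed factors has norm at most $M$. Therefore, for $t\le T$,
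$$\|\widetilde J(x')-J_t(x')\|\le M\big(\exp(C_1M\tau)-1\big).\tag{3.5}$$

Take $\tau=\tau_1/M$, where $\tau_1\le1$ is a positive constant with $\exp(C_1\tau_1)\le3/2$. Then (3.4) and (3.5) give $M\le C\sqrt M+M/2$. So $M$ is bounded independently of $T$, which is the first assertion.

Since $K$ is convex, it follows that $D\le C\|x-x'\|$. For nearby $x,x'$, (3.4) and (3.5) now give
$$\|J_t(x)-J_t(x')\|\le C\tau+C\|x-x'\|/\tau.$$
Take $\tau=\|x-x'\|^{1/2}$. For distant points the first assertion suffices. ∎

**Lemma 3.2.** *Under the same assumptions, $\Phi$ is stable.*

*Proof.* By Lemma 3.1 and the Arzelà–Ascoli theorem, the maps $\Phi^t|_K$ form a relatively compact family in $C^1$. Choose positive integers $t_k$ with $t_{k+1}\ge3t_k$ and $\Phi^{t_k}\to h$. Along a subsequence of $k$, let $\Phi^{t_{k+1}-t_k}\to\rho$ and $\Phi^{t_{k+1}-2t_k}\to g$ in $C^1$. Then $\rho\circ h=h$ and $\rho=h\circ g$, so $\rho\circ\rho=\rho$.

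The set $Z=\rho(K)$ is compact and lies in the relative interior of $K$. As a retract of a convex set, it is contractible.

For $z\in Z$ the matrix $D\rho(z)$ is a projection, so its rank $r$ is constant on $Z$. The identity $D\rho(x)=D\rho(\rho(x))D\rho(x)$ bounds the rank by $r$ everywhere, and hence the rank equals $r$ near $Z$. By the constant rank theorem, $Z$ is a compact $r$-dimensional manifold without boundary. Such a manifold has $H_r(Z;\mathbb Z/2)\ne0$. Contractibility forces $r=0$, and $Z$ is a single point $\bar x$.

Thus $D\rho=0$, and some iterate of $\Phi$ is a strict contraction of $K$. It follows that $\Phi^t\to\bar x$ uniformly on $K$ and that $J(\bar x)$ has spectral radius less than 1. On zero-sum vectors, $D\Phi(\bar x)$ is block triangular with diagonal blocks $J(\bar x)$ and $D\Theta(\bar y)$. Its spectral radius is therefore less than 1.

Finally, the images of the whole simplex under $\Phi^t$ are decreasing compact sets. Their intersection $\Omega$ satisfies $\Phi(\Omega)=\Omega$. Stability of $\Theta$ gives $\pi\Omega=\{\bar y\}$, so $\Omega\subseteq K$ and hence $\Omega=\{\bar x\}$. This proves uniform convergence. ∎

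*Proof of Theorem 2.1.* (a) Choose $k$ such that $\Psi=\Phi^k$ has positive values, and choose a maximal chain of congruences. The map induced by $\Psi$ on the one-point quotient is stable. Applying Lemma 3.2 to the successive layers shows that $\Psi$ is stable on $\Delta$.

Uniform convergence and the bound on the spectral radius give uniform linear convergence of $\Psi^t$ to a positive vector $\bar x$. Since $\Phi(\bar x)$ is also fixed by $\Psi$, it equals $\bar x$. As $\Phi$ is Lipschitz, (a) follows.

(b) Projections belong to $\mathcal C$, so $(1-\sigma)x+\sigma\Phi(x)$ is the map of a $\mathcal C$-tensor. It has the same fixed points as $\Phi$. By irreducibility, it strictly enlarges every support other than $A$. It is therefore primitive, and (a) applies. ∎

## 4. The Chain without the Kronecker Assumption

A stationary vector need not equal the limiting law of $X_t$; see [5]. We now show that majority votes also govern the chain itself, provided there is teleportation.

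Put $Z_t=(X_t,\dots,X_{t-d+1})$. Let $T(\mathcal P)$ be the least $T$ for which the laws of $Z_T$ from any two initial histories are within $1/2$ in total variation. After $kT(\mathcal P)$ steps, the chain is within $2^{-k}$ of its limiting law.

**Theorem 4.1.** *Let $\mathcal P=\lambda\mathcal Q+(1-\lambda)v$, where $\mathcal Q$ is a $\mathcal C$-tensor of order $m=d+1$, $0<\lambda<1$, and $v\in\Delta$ is positive. Put $\varepsilon=(1-\lambda)\min_av_a$.*

*(a) If $\mathcal C$ is majority-free, then $T(\mathcal P)\le C_nd^6/\varepsilon^2$, where $C_n$ depends only on $n$.*

*(b) Otherwise there is a positive $v$ such that, for every odd $d$, some $\mathcal Q$ gives $T(\mathcal P)\ge\frac14\exp(\lambda^2d/2)$.*

*Proof.* (b) Use the notation of Section 1.3.1. The rules $\mu(x,y,a)$ and $\mu(x,y,b)$ are the lattice operations on $\{a,b\}$. So the majority of $\chi(X_{t-1}),\dots,\chi(X_{t-d})$ is a rule, and we let $\mathcal Q$ be its tensor.

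Start from the history consisting only of $a$. The majority can change only if some $d$ consecutive times contain at least $d/2$ teleportations into $\chi^{-1}(b)$. By Hoeffding's inequality, this happens by time $T$ with probability at most $T\exp(-\lambda^2d/2)$. The same holds with $a$ and $b$ exchanged, which gives the bound.

(a) Write $X_t=f_t(Z_{t-1})$ with independent random rules $f_t$, each constant having probability at least $\varepsilon$. We claim that, in any layer, two histories that are coordinatewise $\beta$-related give laws of $Z_T$ within $1/2$, for some $T\le C_nd^6/\varepsilon^2$.

Given the claim, successive maximal couplings through the at most $n-1$ layers merge any two histories with probability at least $2^{1-n}$. Repeating this $2^{n-1}$ times proves (a).

*Additive layers.* Condition on the sequence of $\beta$-classes of the $X_t$, which is common to both histories. This imposes a separate condition on each $f_t$. So the rules remain independent, and each constant in the prescribed class still has probability at least $\varepsilon$.

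Let $D_t$ be the supremum, over phases $\varphi$, of the absolute difference between the two expectations of $\varphi(Z_t)$. Given $f_t$, a phase of $Z_t$ is a phase of $Z_{t-1}$, so $D_t\le D_{t-1}\le2$.

For $t\ge d$, factor a nonconstant phase by Lemma 2.4. Let $s>t-d$ be the latest time with a nonconstant factor $\varphi_s(X_s)$. The law of $f_s$ has a component of weight $\varepsilon$ that is a uniformly random constant in the prescribed class. Averaging over this component gives a phase of $Z_{s-1}$ times a number of modulus at most $\vartheta<1$, where $\vartheta$ depends only on $n$. Hence
$$D_t\le(1-\varepsilon(1-\vartheta))D_{t-d}.$$
Point indicators are averages of phases, so the total variation distance is at most $n^dD_T$. Thus $T\le C_nd^2/\varepsilon$ suffices.

*Semilattice and lattice layers.* The two histories are joined by at most $nd$ moves, each changing one coordinate along an edge. Consider one move, and write that coordinate as $g_0(u_0)$ with $u_0\in\{0,1\}$. We run both histories with the same rules.

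Generate the rules as follows. Mark each time $t$ with probability $\varepsilon$. At a marked time, let $f_t$ be the constant $g_t(u_t)$, with $(g_t,u_t)$ uniform in $\mathcal G\times\{1,\bot\}$. At an unmarked time, use an independent rule $f_t'$ drawn from the remaining part of the law of $f_t$. Let $R$ be the set of marked times with $u_t=\bot$.

Let $T\ge2d$ be a multiple of $d$. Fix $s\in(T-d,T]$ and a unary $h$ with values in $U$. Then $h(X_s)=F(u_0,u)$, where $F$ is a rule and $u$ lists the variables at marked times. Let $E$ be the event that $F(0,u)$ and $F(1,u)$ are distinct elements of $N$. On $E$ we have $F(1,u)\in N_+$. By (T1), if the two final histories differ, then $E$ holds for some pair $(s,h)$.

Let $c^*$ count the critical times for $(F(1,\cdot),R)$. By (2.1), $\mathbb Ec^*\le\sqrt T$. We compare this with the probability of $E$.

Take an outcome in $E$ and a window $I=(jd-d,jd]$ with $1\le j<T/d$. With $u$ fixed, write $X_i=k_i(u_0)$ for $i\in I$. Write also $h(X_s)=\Gamma((X_i)_{i\in I},u)$, where $\Gamma$ describes the steps after the window. The function
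$$(z_i)_{i\in I}\longmapsto\Gamma\big((k_i(z_i))_{i\in I},u\big)\tag{4.1}$$
maps $N^I$ into $N$ and is nonconstant. *Select* the first $t\in I$ on which it depends. Since $k_t$ is nonconstant, $t$ is unmarked.

Now modify the outcome by marking $t$ with $(g_t,u_t)=(k_t,1)$. We show that $t$ becomes critical. The trajectory with $u_0=1$ is unchanged, so the output is still in $N_+$.

Freeze the variables in $R$. Each $X_i$, $i\in I$, is a rule in the remaining variables, which include $u_0$ and $u_t$. Give each of these rules, and $\Gamma$, its own copy of the variables, and call the composite $\Gamma^*$. Setting $u_0=u_t=z_i$ in the $i$-th copy, and all other variables to 1, recovers (4.1). Thus $\Gamma^*$ preserves $N$ and depends on the $t$-th copy. Since $X_t=k_t(u_t)$, it depends on the variable $u_t$ of that copy.

Apply Lemma 2.5 and identify the copies again. The output lies outside $N_+$ whenever $u_0=1$ and the set of variables equal to $\bot$ contains $R\cup\{t\}$. Hence $t$ is critical.

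Given all random data except the mark at $t$ and $(g_t,u_t)$, the outcome with $t$ unmarked is determined. The required modification has probability $\varepsilon/(2|\mathcal G|)$. Therefore
$$\mathrm{Prob}(t\text{ is critical})\ge\frac{\varepsilon}{2|\mathcal G|}\,\mathrm{Prob}(E\text{ holds and }t\text{ is selected}).$$
Summing over $t$ gives
$$\sqrt T\ge\frac{\varepsilon}{2|\mathcal G|}\Big(\frac Td-1\Big)\mathrm{Prob}(E).$$
Now sum over the at most $d|\mathcal G|$ pairs $(s,h)$ and the at most $nd$ moves. The total variation distance is at most $C_nd^3/(\varepsilon\sqrt T)$, which proves the claim. ∎

## 5. Examples

### 5.1. Demonstration I: Groups

For a finite group $G$, the words in variables and elements of $G$ form a clone. That simple nonabelian groups admit majority votes already follows from the theorem of Maurer and Rhodes [12].

**Corollary 5.1.** *The clone of a finite group is majority-free if and only if the group is solvable. Thus the Li–Ng conjecture holds for all mixtures of words over $G$ exactly when $G$ is solvable.*

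*Proof.* Suppose that $G$ is solvable and that a word $\mu$ satisfies (1.1). Choose $k$ with $c=a^{-1}b\in G^{(k)}\setminus G^{(k+1)}$, and work modulo $G^{(k+1)}$. The image $M$ of $G^{(k)}$ is abelian and normal. For $x,y,z\in M$ we therefore have
$$\mu(ax,ay,az)=a\,\phi_1(x)\phi_2(y)\phi_3(z)$$
with endomorphisms $\phi_i$ of $M$. By (1.1), each $\phi_i(c)$ is trivial. Hence $b=\mu(b,b,b)=a$ in the quotient, a contradiction.

Conversely, suppose that the clone is majority-free. Its layers correspond to the chief factors of $G$. The rule $e(xy^{-1}z)$ preserves $N$, depends on $x$ there, and sends $(\bot,\bot,z)$ to $z$ for every $z\in N$. By Lemma 2.5, every layer must be additive.

Let $M$ be a chief factor and $h$ a unary rule mapping it into $N$. By Lemma 2.4, $h(x^{-1}y^{-1}xy)$ is a sum of functions of one variable on $M^2$. It is constant when either argument is the identity, so it is constant. By (T1), $M$ is abelian. ∎

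**Example 1:** Let $G$ be solvable, let $f$ be a nonconstant word, and let $0<\gamma<1$. With probability $1-\gamma$, put $X_t=f(X_{t-1},\dots,X_{t-d})$. Otherwise multiply $X_{t-1}$ by a uniformly chosen member of a generating set. The tensor is irreducible, so its stationary vector is unique and the shifted iteration converges linearly. Here $\delta_m\le2\gamma$, which can be arbitrarily far below the threshold of [10].

### 5.2. Demonstration II: Semigroups and Absorbing States

The minimal ideal of a finite semigroup $S$ is a rectangular array of isomorphic groups. Each has the form $oSo$, where $o$ is its identity element.

**Corollary 5.2.** *The clone of words over $S$ is majority-free if and only if these groups are solvable.*

*Proof.* If $oSo$ is not solvable, compose its majority vote with $x\mapsto oxo$ in each argument.

Conversely, let $\mu$ be a majority vote on $\{a,b\}$. All three variables occur in it. Evaluating it on the minimal ideal shows that one of its values, say $a$, lies there. Then so does $b=\mu(a,b,b)$.

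On this ideal, the row containing the value of $\mu$ is determined by the first variable occurring in the word. That variable can be held at $a$ while $\mu$ takes both values. So $a$ and $b$ lie in the same row, and likewise in the same column. They therefore belong to one group $oSo$.

Merge adjacent constants in $\mu$ and replace each constant $c$ by $oco$. This gives a word over that group satisfying (1.1). By the first half of the preceding proof, the group is not solvable. ∎

In particular, Theorem 2.1 applies to every finite commutative semigroup and to every finite semigroup with a zero.

**Example 2:** Fix a state $*$. Consider the rules in which each argument is either ignored or forces the value $*$ when it equals $*$. They form a clone. A majority vote in it would have $*$ in its range $\{*,b\}$ and would satisfy $\mu(*,b,b)=*$, contrary to (1.1). So Theorem 2.1 applies, although the rules may be arbitrary on the other $n-1$ states. They may even satisfy (1.1) there, which shows that the range condition in the definition of a majority vote cannot be dropped.

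## 6. Concluding Remarks

We have determined the clones on a finite state space whose mixtures satisfy the Perron–Frobenius theorem: they are exactly the majority-free ones. In particular, in every decomposition of an irreducible tensor with two stationary vectors, the rules and the constants generate a majority vote.

The criterion characterizes classes of tensors. An individual tensor may have a unique stationary vector even though its rules generate a vote.

Two questions remain open. The rate in Theorem 2.1 comes from compactness, and an explicit bound would be useful. We also do not know whether teleportation in Theorem 4.1(a) can be replaced by a lower bound on the entries of a $\mathcal C$-tensor.
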